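# Learning One's Own Cluster in Multi-agent Bandits on Stochastic Block Models: A Sharp Threshold with Three Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-agent bandit on a time-varying stochastic block model, the graph is both evidence about the clusters and the only channel through which evidence travels. We determine, including the leading constant, how many rounds agents need to learn their own clusters.

Consider $M$ agents in any fixed number of symmetric clusters, with mean degree $d$ per round, edge contrast $\theta$, and reward means that differ by $M^{-\beta/2}$ between clusters. The threshold is

$$
\min\Big\{\frac{\beta}{\rho},\ \ 2\beta-1+\frac{1-\beta}{\rho},\ \ 1\Big\}\cdot\frac{\log M}{\log(1+d)},
\qquad \rho=\frac{\log(1+d\theta^2)}{\log(1+d)} .
$$

Above it, a polynomial-time protocol classifies almost every agent. Below it, no protocol beats random guessing, even with unlimited messages, adaptive arm pulls and shared randomness. In the middle phase, agents succeed after hearing from a vanishing fraction of the population, by using the cycles in what they have heard.

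## 1 Introduction

Xu et al. [1] place the agents of a cooperative bandit on a stochastic block model (SBM) that is redrawn in every round. One hidden partition governs both whom an agent meets and what rewards it receives. When the partition is unknown, their algorithm reserves $O(M)$ rounds to spread the data, after which every agent runs a centralized clustering method.

Statistical guarantees for clustering do not say how long this burn-in must be. An observer who sees all edges can nearly recover the partition after any diverging number of rounds [4]. An agent sees only what reaches it along paths that respect the order of time. These paths are made of the same edges that it is trying to interpret.

We therefore ask: *when the block model is both the data and the channel, how many rounds does an agent need to learn its own cluster, and how much do its rewards help?*

### 1.1 Main Contributions

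First, we find the sharp threshold for every fixed number of clusters, in both assortative and disassortative models (Table 1). Accuracy jumps there from that of random guessing to $1-o(1)$.

Second, we give a polynomial-time protocol that attains the threshold. Agents build linear sketches of their past, flood the sketches, and then denoise the rewards by a spectral computation.

Third, we prove a matching lower bound for all protocols. It applies until an agent has heard from $M^{1-o(1)}$ others, well beyond the size $\sqrt M$ at which its view stops being a tree.

**Table 1.** Thresholds in units of $\log M/\log(1+d)$.

| Partition | Regime | Threshold | Method | Theorem |
|---|---|---|---|---|
| known | $\beta<1$ | $\beta$ | pool rewards | 1 |
| unknown | $\beta\le\min\{\rho,\frac12\}$ | $\beta/\rho$ | sketch | 2, 3 |
| unknown | $\beta,\rho>\frac12$ | $2\beta-1+(1-\beta)/\rho$ | sketch, then flood | 2, 3 |
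| unknown | $\rho\le\min\{\beta,\frac12\}$ | $1$ | flood | 2, 3 |

**Paper Organization.** Sections 2 and 3 give related work and the model. Section 4 treats a known partition. Sections 5 and 6 give the upper and lower bounds, and Section 7 concludes. Full proofs are in the appendices.

## 2 Related Work

**Heterogeneous Bandits on Random Graphs.** Regret on Erdős–Rényi graphs is studied in [2, 3], and on block models in [1]. We isolate the clustering step of [1]. That work uses logarithmic degrees and seeks exact recovery with unknown parameters. We use bounded degrees and seek almost exact recovery with known parameters.

**Clustering with Side Information.** Thresholds for contextual block models [5, 6], including multilayer ones [7], concern a central observer. The local algorithms of [10, 11] are analyzed on tree-like neighborhoods of a static graph.

**Distributed Clustering on Dynamic Graphs.** The closest work is by Clementi et al. [8]. In the same graph model, without rewards, they obtain exact recovery in $O(\log M)$ rounds when the ratio of the two edge probabilities is polynomially large. Becchetti et al. [9] obtain approximate recovery by pairwise averaging with polylogarithmic work per node. Both use much smaller messages than we do, and neither identifies a sharp threshold. Burova, Lugosi and Perarnau [12] determine the size and composition of reachable sets in temporal block models. Lemma 1 is a discrete-round analogue of their result.

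**Techniques.** Our proofs borrow several ideas.

- Weighting paths by powers of $\theta$ is classical for trees [11, 13].
- Comparing neighborhoods through held-out edges is due to Abbe and Sandon [17].
- Second moments of products of random contact matrices are used in [9].
- The lower bound builds on information percolation [13–15] and the marked branching process of [16].
- The "tiny giant" of scale-free percolation [18] guided our picture of the middle phase.
- Lemma 6 combines the variance drop inequality [19] with Chen's coupling bound on eigenvalues [20].

## 3 Problem Formulation

Fix $C\ge2$ clusters, $K\ge1$ arms, and distinct constants $a,b>0$. There are $M=Cn$ agents with identities $1,\dots,M$. The labeling $\sigma:[M]\to\mathbb Z_C$ is uniform among those with $n$ agents per cluster.

Given $\sigma$, the graphs $G_1,G_2,\dots$ are independent. Each has independent edges, present with probability $p=a/M$ within clusters and $q=b/M$ across them.

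Arm $k$ gives agent $i$ independent rewards with law $N(\bar\mu_k+h\nu_k^{\sigma_i},1)$. The vectors $\nu^c\in\mathbb R^K$ are fixed and distinct, and they sum to zero.

**Definition 1 (Heterogeneity exponent).** The exponent is $\beta\in(0,1)$ if $h^2=M^{-\beta+o(1)}$. We set $\beta=1$ whenever $h^2\le M^{-1+o(1)}$, including $h=0$.

For $0<\beta<1$, the differences between clusters are invisible to one agent over $O(\log M)$ rounds but visible to a whole cluster.

**Definition 2 (Protocol).** In round $t$, each agent pulls an arm, observes the reward, and composes a message. Then $G_t$ is drawn, and each agent receives its neighbors' identities and messages. At the end, agent $i$ outputs $\hat\sigma_i\in\mathbb Z_C$. Agents know the model parameters and may use private and shared randomness. Messages and computation are unrestricted. The accuracy is

$$
\mathrm{acc}=\max_{\pi}\frac1M\,\#\{i:\hat\sigma_i=\pi(\sigma_i)\},
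$$

where $\pi$ ranges over permutations of $\mathbb Z_C$.

Put

$$
d=\frac{a+(C-1)b}{C},\quad \theta=\frac{a-b}{Cd},\quad D=1+d,\quad \Lambda=1+d\theta^2=D^\rho,\quad t_M=\frac{\log M}{\log D}.
$$

Then $0<|\theta|<1$ and $0<\rho<1$. Define

$$
\psi(x)=2x-1+\frac{1-x}{\rho},\qquad \tau^*=\min\{\beta/\rho,\ \psi(\beta),\ 1\}.
$$

All limits are as $M\to\infty$. The symbols $o_P,O_P,\Theta_P$ refer to bounds in probability, and "w.h.p." means with probability tending to one.

## 4 Warm-up: Known Partition

Fix an agent $o$ and a window of $r$ rounds. Let $S_r$ be the set of agents whose information at the start of the window can reach $o$ by its end. Reading the rounds backward, $S_0=\{o\}$, and $S_{u+1}$ consists of $S_u$ and its neighbors in a fresh graph.

**Lemma 1.** We have $\mathbb E|S_r|\le D^r$. Let $r=\lceil\kappa t_M\rceil$.

1. If $0<\kappa<1$, then $|S_r|=\Theta_P(M^\kappa)$, and each cluster forms a fraction $1/C+o_P(1)$ of $S_r$.
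2. If $\kappa>1$, then $|S_r|=(1-o_P(1))M$.

**Theorem 1.** Let $\beta<1$. Suppose agents are told the partition, but not which mean vector belongs to which part. In $\lfloor\tau t_M\rfloor$ rounds, an agent can identify its mean vector w.h.p. if $\tau>\beta$. If $\tau<\beta$, its success probability is at most $1/C+o(1)$.

*Proof.* For $\tau>\beta$, pull every arm once and flood the rewards for $\lceil\kappa t_M\rceil$ rounds, where $\beta<\kappa<\min\{\tau,1\}$. By Lemma 1, the average reward vector received from the agent's own part has error $O_P(M^{-\kappa/2})=o_P(h)$.

For $\tau<\beta$, put $t=\lfloor\tau t_M\rfloor$. Given the partition, the graphs are independent of the assignment of mean vectors. Reveal the rewards of all arms in all rounds for the agents in $S_t$. The Kullback–Leibler divergence between any two assignments is $O(th^2D^t)\to0$. ∎

## 5 Unknown Clusters: Upper Bound

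### 5.1 Algorithm

In each round, every agent adds a self-loop with probability $p$, using a private coin. Let $A_u$ be the resulting adjacency matrix of round $u$.

Let $\Pi_0$ be the orthogonal projection onto constant vectors. Let $\Pi$ be the orthogonal projection onto the space $\mathcal U$ of vectors that are constant on clusters and sum to zero. Then

$$
\mathbb E[A_u\mid\sigma]=d\Pi_0+d\theta\Pi. \tag{1}
$$

The algorithm has integer parameters $J,s,r$. Put $w=\Lambda^s$ and $g=\lceil\sqrt{\log M}\rceil$.

**Algorithm 1 (Sketch, flood and filter).**

1. **Record**, for $\max\{J,K\}$ rounds. Each agent $i$ stores one reward $Y_{ik}$ from each arm $k$, and its rows of $A_1,\dots,A_J$. Every later message carries all records known to its sender.
2. **Sketch**, for $s$ rounds. Agent $v$ starts with $\tilde x_v=e_v\in\mathbb R^M$. In round $u$, all agents simultaneously update $\tilde x_v\leftarrow\tilde x_v+\theta\sum_jA_u(v,j)\tilde x_j$.
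3. **Pool**, for $g$ rounds. With the sketches frozen, agent $v$ forms $x_v=(gd\theta w)^{-1}\sum_u\sum_jA_u(v,j)\tilde x_j$, summing over these rounds.
4. **Flood** the vectors $x_v$ for $r$ rounds.
5. **Filter**, locally. Agent $o$ has received $x_v$ for $v$ in a set $S$ of size $m$. Let $Z$ have these vectors as columns. Let $P$ project onto the eigenvectors of $Z^\top Z$ with eigenvalue at most $1/w$, and set $H=\frac MmZPZ^\top$. For each arm $k$, define
$$
y_0=\frac{Y_{\cdot k}-\bar\mu_k\mathbf 1}{h},\qquad y_u=\frac{(A_u-d\Pi_0)Hy_{u-1}}{d\theta}\quad(1\le u\le J),\qquad \hat\nu_k=x_o^\top y_J .
$$
Output the label $c$ for which $\nu^c$ is nearest to $\hat\nu$.

Agent $o$ holds the record of every agent in the support of a received vector. Step 5 uses only these records, and it takes polynomial time.

### 5.2 Analyses

Let $X$ be the linear map with $Xe_v=x_v$ for every agent $v$. It approximately preserves $\Pi z$ while shrinking the rest of $z$.

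**Lemma 2.** Let $s=\lceil\alpha t_M\rceil$ with $0<\alpha<1$. For $z\in\mathbb R^M$, put $\mathcal N(z)=\|z\|^2+gD^s\|\Pi_0z\|^2+gw\|\Pi z\|^2$. Given $\sigma$, uniformly in $z$,

$$
\mathbb E\|Xz\|^2=O\Big(\frac{\mathcal N(z)}{gw}\Big),\qquad \mathbb E\|\Pi Xz-\Pi z\|^2=O\Big(\frac{\mathcal N(z)}{gM}\Big).
$$

**Lemma 3.** In addition, let $r=\lceil\kappa t_M\rceil$ with $\kappa>0$ and $\kappa+\rho\alpha<1$. Put $\Gamma=M/(mw)$. Then $0\preceq H\preceq\Gamma I$, $\operatorname{rank}H\le m$, and $\|\Pi H\Pi-\Pi\|=o_P(1)$.

**Theorem 2.** For every $\tau>\tau^*$, a polynomial-time protocol with at most $\tau t_M$ rounds has $\mathrm{acc}\to1$ in probability. If $\beta<1$, Algorithm 1 achieves this without permuting the labels.

*Proof Sketch.* The $m$ sketches together are worth $mw$ labeled samples, so the rewards suffice when $mwh^2\gg1$. Each filtering step preserves the signal and multiplies the noise variance by $M/(mw^2)$, down to a harmless floor. Filtering therefore works when $mw^2\gg M$. It is unnecessary when $wh^2\gg1$. Minimizing $s+r$ gives $\tau^*$. The proof is in Appendix B.1.

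**Discussion on the three phases.** A sketch round multiplies $mw^2$ by $\Lambda^2$, and a flood round multiplies it by $D$. This explains the boundary $\rho=1/2$, or $(1+d\theta^2)^2=1+d$. The Kesten–Stigum condition $d\theta^2>1$ for a single snapshot plays no role.

**Comparison with Theorem 1.** For every $\beta<1$ we have $\tau^*>\beta$. Not knowing the partition thus multiplies the learning time by exactly $\tau^*/\beta$.

For example, take $C=2$, $a=1.8$, $b=0.2$ and $\beta=0.75$. The three terms in $\tau^*$ are about $1.05$, $0.85$ and $1$. With a known partition, the threshold is $0.75$.

## 6 Unknown Clusters: Lower Bound

**Theorem 3.** Let $0<\tau<\tau^*$. Every sequence of protocols with at most $\tau t_M$ rounds has $\mathrm{acc}\to1/C$ in probability.

*Proof Sketch.* We unfold an agent's view into a branching process. Repeated agents are represented by a random partition of the nodes, within whose classes all label differences are revealed. This partition is independent of the labels. Rewards become rare links to a symbol $*$ of known label.

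We then move the partition toward the root in a bounded number of long steps, each of which can only add information. Linked nodes are so sparse that most are alone in their part of the tree. For such a node, a path of length $k$ passes information with probability $O(\theta^{2k})$. The constant is paid once per long step, so the exponent is sharp for every $C$.

Below $\tau^*$, every link to $*$ dies out. A concentration argument then excludes recovery up to a global permutation. The proof is in Appendix B.2.

## 7 Conclusion and Future Work

The clustering burn-in has a sharp length $\tau^*t_M$. It is attained in polynomial time for every fixed number of clusters, and it depends on that number only through $d$ and $\theta$. Without reward information, it equals the time needed to hear from almost everyone, however large the fixed contrast is.

We have not determined the threshold for exact recovery, or shown that the middle phase can be attained with unknown parameters.

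## Appendix A. Proof of Lemmas

### A.1 Proof of Lemma 1

Let $n_u\in\mathbb Z^C$ count the members of $S_u$ by cluster. Let $Q$ be the $C\times C$ matrix with diagonal entries $a/C$ and other entries $b/C$. Given $S_u$, the number of new members in cluster $c$ is

$$
\mathrm{Bin}\big(n-n_u(c),\ 1-(1-p)^{n_u(c)}(1-q)^{|S_u|-n_u(c)}\big).
$$

Its mean lies between $(Qn_u)(c)-O(|S_u|^2/M)$ and $(Qn_u)(c)$. Hence $\mathbb E|S_u|\le D^u$ and $\mathbb E|S_u|^2=O(D^{2u})$. It follows that

$$
\mathbb E\|n_{u+1}-(I+Q)n_u\|=O(D^{u/2}+D^{2u}/M).
$$

The matrix $I+Q$ has eigenvalue $D$ on constant vectors and $1+d\theta$ on their complement, where $|1+d\theta|<D$. Summing the errors gives

$$
D^{-r}\,\mathbb E\|n_r-(I+Q)^{r-j}n_j\|=O(D^{-j/2}+D^r/M).
$$

For fixed $j$, $|S_j|$ converges in law to generation $j$ of a Galton–Watson process $\mathsf Z$ with offspring law $1+\mathrm{Poi}(d)$. This process has finite offspring variance and cannot die out, so $\mathsf Z_j/D^j\to W_\infty>0$ almost surely.

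For $\kappa<1$, letting $M\to\infty$ and then $j\to\infty$ shows that $n_r/D^r$ converges in law to $W_\infty\mathbf 1/C$. This proves part 1.

For part 2, take $\kappa'<1$ close to $1$. After $\lceil\kappa't_M\rceil$ steps, the set has at least $M^{2\kappa'-1}$ members w.h.p. While $|S_u|\le M/2$, its increment dominates a binomial variable of mean $\Omega(|S_u|)$. By Chernoff's bound, it reaches $M/2$ within $O((1-\kappa')\log M)$ further steps w.h.p.

From then on, each remaining agent joins in each step with probability bounded away from zero. For $\kappa'$ close enough to $1$, there are $\Omega(\log M)$ steps left. ∎

### A.2 Proof of Lemma 2

Condition on $\sigma$, and write $\Xi=A_u-\mathbb EA_u$. Independence of the entries on and above the diagonal gives

$$
\mathbb E\|\Xi z\|^2\le d\|z\|^2,\qquad \operatorname{Cov}(\Xi z)\preceq\frac{2\max\{a,b\}}M\|z\|^2I. \tag{2}
$$

Let $z_0=\sum_uA_uz$, summed over the pooling rounds. Obtain $z_1,\dots,z_s$ by applying the matrices $I+\theta A_u$ of the sketch rounds in reverse order. Then $Xz=z_s/(gd\theta w)$.

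Put $T_u=\mathbb E\|z_u\|^2$, $T_u'=\mathbb E\|\Pi_0z_u\|^2$ and $T_u''=\mathbb E\|\Pi z_u\|^2$. By (1), (2) and $w\le D^s\le M$,

$$
T_0+D^sT_0'+wT_0''=O(g\mathcal N(z)),\qquad \mathbb E\|\Pi z_0-gd\theta\Pi z\|^2=O(g\|z\|^2/M). \tag{3}
$$

Since $(1+d\theta)^2\le D\Lambda$, the same identities give

$$
\begin{aligned}
T_{u+1}&\le\Lambda T_u+O(T_u'+T_u''),\\
T'_{u+1}&\le D\Lambda T_u'+O(T_u/M),\\
T''_{u+1}&\le\Lambda^2T_u''+O(T_u/M).
\end{aligned}
$$

Let $T^*=\max_{u\le s}T_u/\Lambda^u$. The last two recursions imply

$$
T_u'\le(D\Lambda)^u\big(T_0'+O(T^*/M)\big),\qquad T_u''\le\Lambda^{2u}\big(T_0''+O(T^*/M)\big).
$$

Substituting these into the first yields

$$
T^*\le T_0+O(D^sT_0'+wT_0'')+O(D^s/M)\,T^*.
$$

As $D^s=o(M)$, we get $T^*=O(g\mathcal N(z))$. This proves the first bound.

The sequence $\Lambda^{-u}\Pi z_u$ is a martingale. By (2), the second moments of its increments sum to $O(\sum_u\Lambda^{-2u}T_u/M)=O(T^*/M)$. Together with (3), this proves the second bound. ∎

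Since $\mathcal N(e_v)=O(1)$, we have in particular

$$
\mathbb E\|x_v\|^2=O\Big(\frac1{gw}\Big),\qquad \mathbb E\|\Pi(x_v-e_v)\|^2=O\Big(\frac1{gM}\Big). \tag{4}
$$

### A.3 Proof of Lemma 3

The first two claims follow from the definition of $P$.

Given $\sigma$, the set $S$ is independent of $X$. By Lemma 1, it has a subset $S'$ with equally many agents from each cluster and $|S'|=(1-o_P(1))m$. Also, $gwm\le M$ w.h.p.

Fix a unit vector $f\in\mathcal U$. Its entries are $O(M^{-1/2})$. Put $z=f\mathbf 1_{S'}$, which we also regard as a vector in $\mathbb R^S$. Then

$$
\Pi_0z=0,\qquad \|z\|^2=|S'|/M,\qquad \|\Pi z\|^2=(|S'|/M)^2 .
$$

So $\mathcal N(z)=O_P(m/M)$. By the definition of $P$ and Lemma 2,

$$
\|(I-P)z\|^2\le w\|Zz\|^2=O_P\big(m/(gM)\big).
$$

Next, $(Z^\top f)_v-f_v=f^\top\Pi(x_v-e_v)$. Thus (4) and $|S\setminus S'|=o_P(m)$ give $\|Z^\top f-z\|^2=o_P(m/M)$.

It follows that $f^\top Hf=\frac Mm\|PZ^\top f\|^2\to1$ in probability. Polarization on a basis of the $(C-1)$-dimensional space $\mathcal U$ completes the proof. ∎

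### A.4 Replacing a channel by an erasure

**Lemma 4.** Let $Y$ be the output of a channel $W$ with input $X\in\mathbb Z_C$, conditionally independent of $(U,R)$ given $X$. If $\min\{1,\,2C\max_{x,x'}\chi^2(W_x\|W_{x'})\}\le\eta\le1$, then

$$
I(U;R,Y)\le(1-\eta)I(U;R)+\eta I(U;R,X).
$$

In other words, we lose no information about $U$ if we replace $Y$ by an observation that reveals $X$ with probability $\eta$.

*Proof.* The case $\eta=1$ is data processing. Otherwise, take input laws $\lambda,\lambda'$ and a point $x_0$ with $\lambda'(x_0)\ge1/C$. Then $\lambda'W\ge W_{x_0}/C$, and

$$
\lambda W-\lambda'W=\sum_x(\lambda-\lambda')(x)\,(W_x-W_{x_0}).
$$

The Cauchy–Schwarz and Pinsker inequalities give

$$
\mathrm{KL}(\lambda W\|\lambda'W)\le\chi^2(\lambda W\|\lambda'W)\le C\|\lambda-\lambda'\|_1^2\max_x\chi^2(W_x\|W_{x_0})\le\eta\,\mathrm{KL}(\lambda\|\lambda').
$$

Apply this to the conditional laws of $X$ given $(U,R)$ and given $R$. Averaging gives $I(U;Y\mid R)\le\eta I(U;X\mid R)$, and the chain rule finishes the proof. ∎

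### A.5 Coarsening a sparse random partition

Let a set $V$ of $N$ nodes be divided into *blocks* of size at most $B$. Each node $v$ has an independent coin with success probability $\eta_v$. Put $\Sigma=\sum_v\eta_v$.

Let $\mathcal P$ be a partition of $V\cup\{*\}$ into *classes*. Write $F$ for the number of nodes in the class of $*$. Write $L$ for the number of ordered pairs of distinct nodes that share some other class.

A node is *active* if its class is not a singleton. An active node is *open* if its coin succeeds or its block contains another active node.

Form a bipartite multigraph on blocks and classes, with one edge for each open node. Its components induce a partition $\mathcal P'$ of the blocks and $*$, where $*$ is identified with its class. Define $F'$ and $L'$ from $\mathcal P'$ as above.

**Lemma 5.** Suppose $\mathcal P$ is obtained from a fixed partition by a uniform permutation of $V$, independent of the coins. Suppose also that $4(L+F)B\le N$. Then

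$$
\mathbb EL'\le2L\varphi^2,\qquad \mathbb EF'\le2F\varphi,\qquad\text{where }\varphi=\frac{2(\Sigma+(L+F)B)}N .
$$

*Proof.* There are at most $L+F\le N/2$ active points. If we expose their positions one at a time, each is uniform on at least $N/2$ nodes. Each therefore lands in a specified block with conditional probability at most $2B/N$. Its coin succeeds with conditional probability at most $2\Sigma/N$.

A pair counted by $L'$ is joined by a self-avoiding path. Its edges are distinct points $u_1,v_1,\dots,u_k,v_k$, where $u_i,v_i$ share a class not containing $*$, and $v_i,u_{i+1}$ share a block. There are at most $L^k$ choices of these points. The $k-1$ block coincidences have probability at most $(2B/N)^{k-1}$.

Each of the two end points is open. So either its coin succeeds, or a further active point lands in its block. These further points are distinct from each other and from the points of the path, because the path visits distinct blocks. Each end therefore contributes a factor of at most $\varphi$, and

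$$
\mathbb EL'\le\sum_{k\ge1}L^k(2B/N)^{k-1}\varphi^2\le2L\varphi^2 .
$$

A block counted by $F'$ is joined to the class of $*$ by a self-avoiding path through $k\ge0$ other classes. The same count, with one end, gives $\mathbb EF'\le\sum_{k\ge0}FL^k(2B/N)^k\varphi\le2F\varphi$. ∎

### A.6 Averages of functions that read few coordinates

**Lemma 6.** Let $\omega$ have independent coordinates, or be a uniformly random bijection between finite sets. Let $R$ be independent of $\omega$. Suppose $\phi(\omega,R)\in[0,1]$ depends on $\omega$ only through the coordinates in a set $S(R)$. Suppose each coordinate lies in $S(R)$ with probability at most $\delta$. Then $\operatorname{Var}(\mathbb E[\phi\mid\omega])\le2\delta$.

*Proof.* Let $\Psi=\mathbb E[\phi\mid\omega]-\mathbb E\phi$. Let $\mathsf E_S$ be conditional expectation given $\omega_S$, and put $\mathsf T=\mathbb E_R\mathsf E_{S(R)}$. In $L^2(\omega)$,

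$$
\|\Psi\|^2=\mathbb E_R\langle\phi(\cdot,R),\mathsf E_{S(R)}\Psi\rangle\le\langle\Psi,\mathsf T\Psi\rangle^{1/2}.
$$

It suffices to show that the self-adjoint operator $\mathsf T$ has norm at most $2\delta$ on centered functions.

For independent coordinates, $\mathsf T$ multiplies the Hoeffding component indexed by a nonempty set $A$ by $\mathbb P(A\subseteq S(R))\le\delta$.

For bijections, $\mathsf E_S$ averages over reshufflings of the coordinates outside $S$. Take two bijections that differ by a transposition of positions $i,j$. If $i,j\notin S$, their reshufflings have the same law. Otherwise, applying the same reshuffling to both leaves them one transposition apart.

Thus $\mathsf T$ multiplies Lipschitz constants in the transposition metric by at most $2\delta$. Applying this to a nonconstant eigenfunction bounds its eigenvalue by $2\delta$ in absolute value. ∎

## Appendix B. Proof of Theorems

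### B.1 Proof of Theorem 2

First let $\beta<1$. Condition on $\sigma$, and fix an agent $o$ and an arm $k$. Put $f_i=\nu_k^{\sigma_i}$, so that $f\in\mathcal U$ and $\|f\|^2=O(M)$.

**Signal and noise.** Write $y_u=f_u+\xi_u$, where $f_0=f$ and $f_u=\Pi Hy_{u-1}$ for $u\ge1$. The records are independent of $(H,x_o)$. Condition on $(H,x_o)$ and the earlier iterates. By (1) and (2), $\xi_u$ is then centered with covariance at most $v_uI$, where

$$
v_0=h^{-2},\qquad v_u=O(\|Hy_{u-1}\|^2/M).
$$

It suffices to prove

$$
\|f_J-f\|=o_P(\sqrt M),\qquad v_J=o_P(w). \tag{5}
$$

Indeed,

$$
\hat\nu_k=f_J(o)+(x_o-e_o)^\top\Pi f_J+x_o^\top\xi_J .
$$

Since $f_J-f$ is constant on clusters, (5) gives $f_J(o)=\nu_k^{\sigma_o}+o_P(1)$. By (4) and (5), the other two terms are $o_P(1)$. Hence $\mathbb P(\hat\sigma_o\ne\sigma_o)\to0$, uniformly in $o$. Markov's inequality then shows that only $o_P(M)$ agents are wrong.

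**Sketching alone.** Suppose $\beta\le1/2$ and $\beta<\rho$, so that $\tau^*=\beta/\rho<1$. Take $J=r=0$ and $s=\lceil\alpha t_M\rceil$, with $\beta/\rho<\alpha<\min\{\tau,1\}$. Then $h^{-2}=o(w)$, which gives (5).

**Sketching and flooding.** In the remaining cases, either $\beta,\rho>1/2$ and $\tau^*=\psi(\beta)<1$, or $\tau^*=1=\psi(1)$. Choose $\beta'=\beta$ in the first case, and $\beta'<1$ close to $1$ in the second. In both cases,

$$
\beta'\ge\beta,\qquad \beta'>1/2,\qquad \psi(\beta')<\tau,\qquad \alpha:=(1-\beta')/\rho<1 .
$$

Choose $0<\epsilon<\min\{1-\beta',\,\tau-\psi(\beta')\}$. Set

$$
\kappa=2\beta'-1+\epsilon,\quad s=\lceil\alpha t_M\rceil,\quad r=\lceil\kappa t_M\rceil,\quad J=\lceil1/\epsilon\rceil .
$$

The algorithm uses $(\psi(\beta')+\epsilon+o(1))t_M$ rounds. Lemma 3 applies because $\kappa+\rho\alpha=\beta'+\epsilon<1$. By Lemma 1,

$$
\Gamma/w=\Theta_P(M^{-\epsilon}),\qquad \Gamma h^{-2}=o_P(M),\qquad \Gamma^2=o_P(M). \tag{6}
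$$

We prove by induction on $u\le J$ that

$$
\|f_u-f\|=o_P(\sqrt M),\qquad v_u=O_P\big(\Gamma+h^{-2}(\Gamma/w)^u\big). \tag{7}
$$

This holds for $u=0$. For the inductive step, write

$$
f_{u+1}-f_u=(\Pi H\Pi-\Pi)f_u+\Pi H\xi_u .
$$

The first term has norm $o_P(\sqrt M)$ by Lemma 3. Since $H^2\preceq\Gamma H$, the second has squared norm $O_P(v_u\Gamma\operatorname{tr}(\Pi H\Pi))$. This is $o_P(M)$ by (6) and (7).

Furthermore,

$$
\|Hy_u\|^2\le2\Gamma f_u^\top Hf_u+2\|H\xi_u\|^2=O_P(\Gamma M+v_um\Gamma^2).
$$

Since $m\Gamma^2/M=\Gamma/w$, we get $v_{u+1}=O_P(\Gamma+v_u\Gamma/w)$. This proves (7). At $u=J$, (6) and (7) give (5).

**The case $\beta=1$.** Here $\tau^*=1$. Choose $\epsilon>0$ with $1+3\epsilon<\tau$. Let $G^*$ be the union of the first $\lceil\epsilon t_M\rceil$ graphs. Flood its neighbor lists for $\lceil(1+\epsilon)t_M\rceil$ rounds.

By Lemma 1, agent $o$ learns $G^*[S]$ for a set $S$ of size $(1-o_P(1))M$. Given $\sigma$, this set is independent of $G^*$.

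We use the following consequence of [21, Theorem 3.1]. Consider an SBM on $N$ vertices with a fixed number of clusters of linear size. Suppose its within-cluster probability, across-cluster probability and their absolute difference are all $\Theta(\log N/N)$. Then polynomial-time spectral clustering misclassifies $o(N)$ vertices w.h.p.

Agent $o$ applies this method to a random reordering of $G^*[S]$. It ranks the estimated clusters by their smallest identities and outputs the rank of its own.

Fix $j$. By symmetry within clusters, agents $o,1,\dots,j$ all lie in $S$ and are correctly classified w.h.p. The limiting probability that $1,\dots,j$ meet every cluster tends to one as $j\to\infty$. So w.h.p. the output is the rank of $o$'s true cluster in the ordering by smallest identity. This ordering is the same for all agents, and hence $\mathrm{acc}\to1$. ∎

### B.2 Proof of Theorem 3

We may assume the protocol runs for exactly $t=\lfloor\tau t_M\rfloor$ rounds. All estimates below are uniform over protocols, so we may fix the shared randomness.

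Place the agents on *sites* $\mathbb Z_C\times[n]$, whose two coordinates we call the label and the *slot*. A uniform bijection assigns identities to sites. Each site has a *table* of independent rewards for all arms and rounds. Let $o$ be a uniform site.

**Step 1: Unfolding the view.** Put $p'=-\log(1-p)$ and $q'=-\log(1-q)$. Grow a tree for $t$ steps from a root located at $o$. In each step, every existing node has an independent Poisson number of children at each site. The mean is $p'$ at sites with the node's label and $q'$ at the others. Give each node its own independent table, drawn according to its label.

Equivalently, each existing node has $\mathrm{Poi}(d')$ children per step. All slots are independent and uniform. The root label is uniform, and the label increments along edges are independent with law

$$
x\mapsto\theta'\mathbf 1_{x=0}+(1-\theta')/C .
$$

The shape, slots, root label and increments are mutually independent. Here $d\le d'=d+O(1/M)$ and $\theta'=\theta+O(1/M)$.

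The tree simulates the view of $o$, with step $u$ corresponding to round $t+1-u$. Maintain one representative node for each site of $S_{u-1}$. For a pair $\{i,j\}$ meeting $S_{u-1}$, let $i$ be its endpoint in that set, choosing the smaller identity if both are. Declare the pair an edge when the representative of $i$ has a child at $j$ in step $u$. Represent each newly reached site by a uniformly chosen child that reached it, and use the tables of the representatives.

These edges are independent and have the correct probabilities. Together with the identities, tables and private coins, they determine the output of $o$.

The simulation needs to know only which nodes share a site, because distinct sites receive uniformly random distinct identities. The output can therefore be simulated from the shape, the slots, the label differences within each slot, and the tables.

**Step 2: Replacing rewards by marks.** The $\chi^2$-divergence between the table laws of two labels is $e^{O(th^2)}-1$. By Lemma 4, we may replace each table by a *mark*, present independently with probability $\eta_*\le M^{-\beta+o(1)}$, that reveals the node's label.

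Add a symbol $*$ with $\sigma_*=0$. Let $\mathcal P_0$ be the partition generated by joining nodes with equal slots and joining marked nodes to $*$. For any partition $\mathcal P$, let $\mathcal O(\mathcal P)$ list all label differences within its classes. We have shown that

$$
I(\sigma_o;\hat\sigma_o)\le I(\sigma_o;\mathcal O(\mathcal P_0)\mid\mathcal E_0), \tag{8}
$$

where $\mathcal E_0$ consists of the shape, slots and marks.

**Step 3: Choosing the scales.** There is $\alpha\in(0,\tau)$ such that

$$
\tau-\beta-(1-\rho)\alpha<0,\qquad \tau+(2\rho-1)\alpha<1. \tag{9}
$$

To see this, put $\alpha_0=(\tau-\beta)_+/(1-\rho)$. The inequality $\tau<\beta/\rho$ gives $\alpha_0<\tau$. If $\alpha_0=0$, the second condition in (9) holds at $\alpha_0$ because $\tau<1$. If $\alpha_0>0$, it is equivalent to $\tau<\psi(\beta)$. Now take $\alpha$ slightly larger than $\alpha_0$.

Put

$$
\epsilon=\min\{\beta-\rho\alpha,\ 1-\tau,\ 1-\tau-(2\rho-1)\alpha\}>0 .
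$$

Choose a fixed integer $J$ with $\delta:=\alpha/J\le\epsilon/3$, and let $\ell=\lfloor\delta t_M\rfloor$. For $0\le j\le J$, let $V_j$ be the set of nodes born by step $t-j\ell$.

For $j<J$ and $v\in V_j$, let $\hat v$ be its nearest ancestor in $V_{j+1}$, possibly $v$ itself. Let $k(v)$ be the distance between them. The fibers of $v\mapsto\hat v$ are the blocks of $V_j$, and we identify them with $V_{j+1}$.

Put $\zeta_v=\sigma_v-\sigma_{\hat v}$. The channel $x\mapsto x+\zeta_v$ has transition probabilities

$$
\theta'^{\,k(v)}\mathbf 1_{x=y}+(1-\theta'^{\,k(v)})/C .
$$

For $k(v)\ge1$, these are bounded away from zero because $a,b>0$. So Lemma 4 applies with $\eta_v=\min\{1,c_0\theta'^{\,2k(v)}\}$, for a constant $c_0\ge1$.

Define $\mathcal P_{j+1}$ from $\mathcal P_j$ by the operation of Section A.5, using these blocks and fresh coins. Let $\mathcal E_{j+1}$ consist of $\mathcal E_j$ and those coins.

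**Step 4: Coarsening only adds information.** We claim that

$$
I(\sigma_o;\mathcal O(\mathcal P_j)\mid\mathcal E_j)\le I(\sigma_o;\mathcal O(\mathcal P_{j+1})\mid\mathcal E_{j+1}). \tag{10}
$$

Condition on $\mathcal E_j$. Give the class of $*$ the shift $0$, and give every other class an independent uniform shift in $\mathbb Z_C$. For active $v$, let $X_v$ be $\sigma_{\hat v}$ plus the shift of its class. The values $X_v+\zeta_v$ determine $\mathcal O(\mathcal P_j)$.

In each block with at least two active nodes, reveal both $X_v$ and $\zeta_v$ for those nodes. Every other active node is the only one in its block. Distinct blocks use disjoint tree edges, none of which lies inside $V_{j+1}$. So the noise $\zeta_v$ of such a node is independent of $\sigma_o$, all the $X$-values, and the other noises.

Apply Lemma 4 to these nodes one at a time. We now observe $X_v$ exactly for the open nodes. The revealed noises are independent of these values and of $\sigma_o$, so we may discard them.

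Finally, $(X_v)_{v\text{ open}}$ can be simulated from $\mathcal O(\mathcal P_{j+1})$. That list determines the values in the class of $*$. In each other class it determines their differences, and their common offset is independent and uniform. This proves (10).

**Step 5: The links to $*$ die out.** Write $Y\lesssim M^x$ if $\mathbb P(Y>M^{x+\gamma})\to0$ for every $\gamma>0$. By Markov's inequality, such a bound on a conditional expectation of a nonnegative $Y$ implies the same bound on $Y$.

Let $N_j=|V_j|$, and let $B_j,\Sigma_j,L_j,F_j$ be the quantities of Section A.5 at level $j$. We first show that

$$
N_j\lesssim M^{\tau-j\delta},\quad N_j^{-1}\lesssim M^{-\tau+j\delta},\quad B_j\lesssim M^{2\delta},\quad \Sigma_j/N_j\lesssim M^{-(1-\rho)\delta}. \tag{11}
$$

The first bound follows from the mean of $N_j$. For the second, the tree dominates the process $\mathsf Z$ of Section A.1, and $\inf_u\mathsf Z_u/D^u>0$ almost surely.

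For the third, let $\mathsf Z'_u$ be the size after $u$ steps of a tree grown from one node. For $0\le\lambda\le1$,

$$
\mathbb Ee^{\lambda\mathsf Z'_{u+1}}\le\mathbb Ee^{(1+2d')\lambda\mathsf Z'_u}.
$$

Thus $\mathbb E\exp(\mathsf Z'_\ell/(1+2d')^\ell)\le e$. A union bound over the blocks gives $B_j\le2(1+d')^{2\ell}\log M$ w.h.p.

The fourth bound follows from the second and from $\mathbb E\Sigma_j\le c_0(1+d'\theta'^2)^\ell\,\mathbb EN_{j+1}$.

We now prove by induction on $j\le J$ that

$$
L_j\lesssim M^{2\tau-1-2(1-\rho)j\delta},\qquad F_j\lesssim M^{\tau-\beta-(1-\rho)j\delta}. \tag{12}
$$

Given the shape, $\mathbb EL_0\le N_0^2/n$ and $\mathbb EF_0\le\eta_*N_0(1+N_0/n)$. This proves the case $j=0$.

Suppose (12) holds for some $j<J$. By (11),

$$
L_j/N_j\lesssim M^{\tau-1+(2\rho-1)j\delta},\qquad F_j/N_j\lesssim M^{-\beta+\rho j\delta}.
$$

Both exponents are at most $-\epsilon$. Hence $(L_j+F_j)B_j/N_j\lesssim M^{-\delta}$.

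Condition on the tree up to step $t-j\ell$, which determines the blocks and the numbers $\eta_v$. The nodes of $V_j$ have independent and identically distributed futures, slots and marks. The construction of $\mathcal P_j$ treats them symmetrically, so its law is invariant under permutations of $V_j$.

Condition also on the isomorphism type of $\mathcal P_j$. Lemma 5 then applies w.h.p., with $\varphi\lesssim M^{-(1-\rho)\delta}$. This gives (12) for $j+1$.

By (9) and (12), $F_J=0$ w.h.p. On that event, $\mathcal O(\mathcal P_J)$ is a function of the increments alone, so it is independent of the root label. By (8) and (10),

$$
I(\sigma_o;\hat\sigma_o)\le\mathbb P(F_J>0)\log C\to0. \tag{13}
$$

**Step 6: Excluding a global permutation.** Let $\Phi_{c,c'}$ be the fraction of agents with label $c$ and output $c'$. It is the average over $o$ of the indicator $\phi_o=\mathbf 1\{\sigma_o=c,\ \hat\sigma_o=c'\}$.

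Reveal the following $t+2$ independent layers in order:

1. the identities;
2. the tables and private coins of the sites;
3. the graphs $G_1,\dots,G_t$, one layer each.

The indicator $\phi_o$ reads the first two layers only on $S_t$. It reads $G_u$ only on pairs meeting the set of sites from which $o$ can hear during rounds $u+1,\dots,t$. In every case, the set of coordinates read is determined by $o$ and the later layers.

By Lemma 1 and symmetry among sites, each coordinate is read with probability at most $2D^t/M$. Apply Lemma 6 to each layer, conditionally on the earlier ones, with $R$ consisting of $o$ and the later layers. Summing the variances of the martingale increments gives

$$
\operatorname{Var}\Phi_{c,c'}\le4(t+2)D^t/M\to0 .
$$

By (13) and Pinsker's inequality, it follows that

$$
\Phi_{c,c'}=\mathbb P(\hat\sigma_o=c')/C+o_P(1).
$$

Therefore $\sum_c\Phi_{c,\pi(c)}=1/C+o_P(1)$ for each of the finitely many permutations $\pi$. Hence $\mathrm{acc}\to1/C$ in probability. ∎
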